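\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Id}{\mathsf{Id}}

\title{Universality of shared Gaussian dictionaries:\\
a short proof by minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A distribution that changes over time can be modeled by a Gaussian mixture in which only the weights move. Álvarez-López and Matabuena showed that such mixtures approximate, in $L^1$ and uniformly in time, every tight family of densities that is equicontinuous under translations. Their proof mollifies, truncates, discretizes and renormalizes, with one error estimate for each operation. We prove the full theorem, including the continuity of the weights, from a single pointwise lower bound on the mixture. No upper bound is needed, because the mixture and its target have the same mass. The proof is constructive, and its only analytic tools are the monotone convergence theorem and Tonelli's theorem.
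\end{abstract}

\section{Introduction}

Finite Gaussian mixtures owe much of their role in statistics to their ability to approximate arbitrary densities. Longitudinal applications ask for more. To compare fitted distributions across time, one would like to describe all of them with the same components, so that every change is recorded in the weights.

\citet{AM2026} use a model of this kind for continuous glucose monitoring data. They justify it by a universality theorem, their Theorem~A.1, of which an earlier version appears in \citet{AM2025}. In this paper we give a simpler proof of that theorem. Their finite-sample bound for the estimated weights is a logically independent result and is not considered here.

\subsection*{Problem formulation}

Let $\{f_t\}_{t\in[0,T]}$ be probability densities on $\R^d$, and write $\mu_t(A)=\int_A f_t$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^1}$ for the norm of $L^1(\R^d)$, and $\Delta^{K-1}$ for the set of probability vectors in $\R^K$. A \emph{shared dictionary} consists of a variance $\sigma^2>0$ and centers $m_1,\dots,m_K\in\R^d$, none of which depends on $t$. Weights $\alpha(t)\in\Delta^{K-1}$ then define the mixture
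\begin{equation}\label{eq:model}
g_t(x)=\sum_{s=1}^K\alpha_s(t)\,\mathcal N(x\mid m_s,\sigma^2\Id),
\qquad
\mathcal N(x\mid m,\sigma^2\Id)=\frac{e^{-\|x-m\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}.
\end{equation}
The problem is to make $\sup_t\|f_t-g_t\|_{L^1}$ arbitrarily small, with weights that vary continuously whenever the densities do.

\subsection*{Approximation by finite mixtures}

The usual approach first replaces the target by its convolution with a narrow Gaussian, and then replaces this continuous mixture by a finite one. For a single density, \citet{Nguyen2020} carry out the second step by Hahn--Banach separation. \citet{AM2026} discretize the mixing measure and use a Lipschitz estimate for Gaussian translates; see \citet{GV2001} and \citet{Tekriwal2026} for related discretization arguments. Uniformity over a family can also be obtained from compactness, by pooling the components of finitely many approximants and interpolating their weights. \citet{LM2026} proceed in this way for curves of measures in Wasserstein distance.

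The closest precedent for our argument is \citet[Section~2]{Norets2010}, who approximates conditional densities in Kullback--Leibler divergence, averaged over the covariate. He uses cell probabilities as weights, takes a mesh of size $\sigma^2$ as an example, and observes that a one-sided estimate suffices. All three ideas reappear below. His lower bound involves local infima of the \emph{target}, and his result assumes almost sure continuity, finite second moments and an integrability condition on those infima. For a general density the local infima can vanish identically, as they do for the uniform density on a Cantor set of positive measure. We take the local infimum of the \emph{kernel} instead.

The identity that converts our lower bound into an $L^1$ estimate is due to \citet{Scheffe1947}. Controlling total variation through the mass of a minorant is also familiar from Doeblin's method for Markov chains \citep[see][]{MT1993}.

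\subsection*{Contributions}

The theorem and the use of cell probabilities are known. Our contribution lies in the error analysis.

\begin{enumerate}
\item We prove the universality theorem, with its original hypotheses and conclusions, by integrating one pointwise inequality over one set (Section~\ref{sec:proof}).

\item We replace both approximation results in the original proof, the approximate-identity theorem and the $L^1$ estimate for Gaussian translates, by the monotone limit of one explicit integral. No compactness criterion or density theorem is used in their place (Section~\ref{sec:comparison}).
\end{enumerate}

\section{Methodology}

\subsection{Methodological background}

If $f$ and $g$ are probability densities, then $f-g$ has integral zero, so its positive and negative parts have equal integrals. This is Scheffé's identity:
\begin{equation}\label{eq:scheffe}
\|f-g\|_{L^1}=2\int_{\{f>g\}}(f-g).
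\end{equation}

\noindent\textbf{Why a lower bound?}
By \eqref{eq:scheffe}, it is enough to show that the mixture gives every set almost as much mass as the target does. In proving this, we are free to discard any nonnegative part of the mixture.

\subsection{Proposed approach}

We draw a point $y$ from $f_t$, move it to the nearest center, and add Gaussian noise of scale $\sigma$. The result has a density of the form \eqref{eq:model}.

\medskip
\noindent\textbf{Intuition.}
The obstacle is that the law of the total displacement depends on $y$. If the first move has length at most $\sigma^2$, however, then whatever its direction, the displacement density lies above the Gaussian profile evaluated at radius $\|u\|+\sigma^2$. Since $\sigma^2$ is negligible compared with $\sigma$, this common part carries almost all the mass. With probability close to one, the procedure is therefore a small random translation that does not depend on $y$. The hypotheses of the theorem say that such a translation hardly changes $f_t$.

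\section{Approximation theory and proof}\label{sec:proof}

\begin{theorem}[Universality; \citealp{AM2026}]\label{thm:main}
Suppose that the probability densities $\{f_t\}_{t\in[0,T]}$ on $\R^d$ satisfy
\begin{enumerate}
\item\label{h:tight} $\displaystyle\sup_{t\in[0,T]}\int_{\|x\|>R}f_t(x)\diff x\to0$ as $R\to\infty$;
\item\label{h:shift} $\displaystyle\sup_{t\in[0,T]}\|f_t(\cdot+u)-f_t\|_{L^1}\to0$ as $u\to0$.
\end{enumerate}
Given $\varepsilon>0$, there are a variance $\sigma^2>0$, finitely many centers $m_1,\dots,m_K\in\R^d$ and a map $\alpha\colon[0,T]\to\Delta^{K-1}$ for which the mixtures \eqref{eq:model} satisfy
\[
\sup_{t\in[0,T]}\|f_t-g_t\|_{L^1}<\varepsilon.
\]
The map $\alpha$ can be taken continuous whenever $t\mapsto f_t$ is continuous in $L^1(\R^d)$.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/7$. Assumptions~\ref{h:tight} and~\ref{h:shift} give, respectively, a ball $B$ and a number $\delta>0$ such that
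\begin{equation}\label{eq:hyp}
\mu_t\bigl(B\cap(A-u)\bigr)\ \ge\ \mu_t(A-u)-\eta\ \ge\ \mu_t(A)-2\eta
\end{equation}
for all $t$, all measurable $A\subset\R^d$ and all $\|u\|\le\delta$. Define
\[
\psi(u)=\frac{e^{-(\|u\|+\sigma^2)^2/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}\,\mathbf 1\{\|u\|\le\delta\}.
\]
By the substitution $u=\sigma z$ and monotone convergence,
\begin{equation}\label{eq:mass}
\int\psi=\int_{\|z\|\le\delta/\sigma}\frac{e^{-(\|z\|+\sigma)^2/2}}{(2\pi)^{d/2}}\diff z\ \uparrow\ 1
\qquad\text{as }\sigma\downarrow0.
\end{equation}
Fix $\sigma>0$ with $1-\eta\le\int\psi\le1$.

Choose $m_1,\dots,m_K$ so that every point of $B$ is within $\sigma^2$ of one of them. Let $C_s$ be the set of points of $\R^d$ whose nearest center is $m_s$, with ties going to the smallest index, and put $\alpha_s(t)=\mu_t(C_s)$. These sets partition $\R^d$, so $\alpha(t)\in\Delta^{K-1}$. The continuity claim follows from $|\alpha_s(t)-\alpha_s(t')|\le\|f_t-f_{t'}\|_{L^1}$.

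For $y\in B\cap C_s$ and any $x$, we have $\|x-m_s\|\le\|x-y\|+\sigma^2$, and hence $\mathcal N(x\mid m_s,\sigma^2\Id)\ge\psi(x-y)$. Therefore
\begin{equation}\label{eq:minor}
g_t(x)=\sum_{s=1}^K\int_{C_s}f_t(y)\,\mathcal N(x\mid m_s,\sigma^2\Id)\diff y
\ \ge\ \int_B f_t(y)\,\psi(x-y)\diff y .
\end{equation}
Integrate this over $A=\{f_t>g_t\}$ and substitute $x=y+u$. Tonelli's theorem and \eqref{eq:hyp} give
\[
\int_A g_t\ \ge\ \int\psi(u)\,\mu_t\bigl(B\cap(A-u)\bigr)\diff u
\ \ge\ \bigl(\mu_t(A)-2\eta\bigr)\int\psi
\ \ge\ \mu_t(A)-3\eta .
\]
By \eqref{eq:scheffe}, $\|f_t-g_t\|_{L^1}\le6\eta=6\varepsilon/7$ for every $t$.
\end{proof}

\begin{remark}
The proof uses no property of $[0,T]$. One dictionary therefore serves any family satisfying the two assumptions, for instance one indexed by both participant and time. The Gaussian can also be replaced by any continuous density $\kappa$, with components $\sigma^{-d}\kappa((x-m_s)/\sigma)$. Indeed, the function
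\[
\psi(u)=\sigma^{-d}\min_{\|v\|\le\sigma}\kappa(u/\sigma+v)\,\mathbf 1\{\|u\|\le\delta\}
\]
gives the lower bound in \eqref{eq:minor}, and its integral increases to $1$ as in \eqref{eq:mass}.
\end{remark}

\section{Comparison with existing proofs}\label{sec:comparison}

We know of two other routes to Theorem~\ref{thm:main}. Write $\varphi_\sigma=\mathcal N(\cdot\mid0,\sigma^2\Id)$.

\paragraph*{Mollification and discretization}
\citet{AM2026} pass from $f_t$ to $g_t$ through the convolution $f_t*\varphi_\sigma$, its truncation, and an unnormalized finite mixture. Table~\ref{tab:steps} lists their steps. Assigning the tail mass to the centers would by itself remove the renormalization, but both approximation results would remain. It is the lower bound \eqref{eq:minor} that removes those two. The Gaussian is never differentiated, and the distance between two of its translates is never estimated.

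\begin{table}[htbp]
\centering
\small
\caption{Steps of the original proof and their counterparts in Section~\ref{sec:proof}.}
\label{tab:steps}
\begin{tabular}{ll}
\toprule
Original proof & Present proof\\
\midrule
Uniform approximate identity, $\sup_t\|f_t-f_t*\varphi_\sigma\|_{L^1}\to0$ & The scalar limit \eqref{eq:mass}\\
Translation estimate in terms of $\|\nabla\varphi_\sigma\|_{L^1}$ & Not needed\\
Separate choice of mesh from that estimate & Mesh equal to $\sigma^2$\\
Norm of the tail of the convolution & Tail dropped; tightness used in \eqref{eq:hyp}\\
Renormalization of the weights and its error & Not needed\\
Continuity and positivity of the normalizing constant & Not needed\\
Triangle inequality over four errors & Identity \eqref{eq:scheffe}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Compactness and pooling}
A second proof can be assembled from known results. The Kolmogorov--Riesz theorem \citep[see][]{HH2010} shows that the family is totally bounded in $L^1$. Each member of a finite net is then approximated as in \citet{Nguyen2020}, taking care to use one variance for all of them. Finally, a partition of unity produces continuous weights, as in \citet{LM2026}. This outline is brief because its work is done by the two theorems it quotes, the second of which is essentially Theorem~\ref{thm:main} for a single density. The proof in Section~\ref{sec:proof} needs neither theorem and no partition of unity.

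\section{Conclusion}

The universality of shared Gaussian dictionaries follows from one observation: Gaussians with nearby centers lie above a common function of mass almost one. Since probability densities can be compared from one side, this observation and the two hypotheses give the uniform $L^1$ bound directly. The weights are the probabilities of fixed cells, so they are linear in the target and inherit its continuity in time.

\end{document}
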